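# Calmness of partially perturbed linear systems via linear programming duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, Hall, López and Parra computed the calmness modulus of a finite system of linear inequalities with a fixed constraint $x\in C$. The set $C\subset\mathbb R^n$ is closed and convex, and all its cones of feasible directions are closed. We give a short proof of their formulas under the same assumptions and for an arbitrary norm. The union of faces appearing in the formulas is the level set $\{\sigma_Q=1\}$ of the support function of a single polyhedron $Q$, and the modulus follows by interchanging two suprema. The same lemma yields their description of the outer limit of subdifferentials. Only textbook facts on convex sets and linear programs are used.

## 1 Introduction

Let $C\subset\mathbb R^n$ be a nonempty closed convex set and $I$ a nonempty finite set. This note concerns the feasible set mapping

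$$\mathcal F(a,b):=\{x\in C\mid a_t'x\le b_t,\ t\in I\},\qquad (a,b)\in(\mathbb R^n\times\mathbb R)^I,$$

where the prime denotes transposition. The coefficients vary near a nominal value $(\bar a,\bar b)$, and $C$ stays fixed. We write $\mathcal F_{\bar a}(b):=\mathcal F(\bar a,b)$ when only the right-hand side (RHS) varies. Following [4], we call $C$ *locally polyhedral* if the cone $\mathbb R_+(C-x)$ is closed for every $x\in C$.

For such sets, Cánovas, Hall, López and Parra [4] expressed the calmness moduli of $\mathcal F_{\bar a}$ and $\mathcal F$ in terms of the nominal data, extending the case $C=\mathbb R^n$ treated in [5, 6]. Their proof starts from the characterization of error bound moduli by subdifferentials [2, 11]. They then compute an outer limit of subdifferentials, using sum and maximum rules, an analysis along rays, a subsequence argument and two imported lemmas on locally polyhedral sets. Our aim is a simpler proof of their main result in all its forms, namely [4, Theorems 3, 4, 5 and Corollary 1].

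The idea is as follows. Let $Q$ be the set of directions $h$ tangent to $C$ at the nominal point such that $\bar a_t'h\le1$ for every active $t$. Let $K$ be the cone obtained by replacing $1$ with $0$. By homogeneity, the modulus of $\mathcal F_{\bar a}$ is $\sup_{h\in Q}\operatorname{dist}(h,K)$. The distance is itself a supremum of linear forms, so we are left with linear programs over $Q$. Their optimality conditions give the formula of [4]. This route needs no error bound theorem, variational principle or subdifferential sum rule. We also prove the one structural fact about $C$ that it requires.

Several ingredients have antecedents. The structural fact (Lemma 1) is classical and belongs to Klee's theory of boundedly polyhedral sets [10]. The level set $\{\sigma_Q=1\}$ is an end set in the sense of Hu [9]. Li, Meng and Yang [12, Theorem 2.1] relate end sets, gauges and exposed faces of compact convex sets, and they recall the known link with error bounds for sublinear functions. Eberhard, Roshchina and Sang [7, Corollary 3 and Theorem 3] compute outer limits for finite-valued piecewise affine functions from local homogeneity and finiteness of the number of faces. We use that idea in Theorem 1(i). These results of [7, 12] concern bounded subdifferentials, whereas the constraint $x\in C$ produces unbounded ones.

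Dualizing the distance is a standard device for Hoffman's bound [3, 8]. Sharp Hoffman constants relative to a fixed polyhedron, which are global and uniform in $b$, are found in [13]. For calmness of finite systems under structured RHS perturbations, see [1].

Section 2 collects the tools. Section 3 treats RHS perturbations, explicitly given polyhedra and perturbations of all coefficients, in that order. Section 4 concludes.

## 2 Notation and preliminaries

We fix any norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The corresponding distances are $\operatorname{dist}$ and $\operatorname{dist}_*$. Parameters are measured by

$$\|b\|_\infty:=\max_{t\in I}|b_t|,\qquad \|(a,b)\|_\infty:=\max_{t\in I}\max\{\|a_t\|_*,|b_t|\}.$$

For nonnegative quantities we agree that $\sup\emptyset=0$, $\min\emptyset=+\infty$ and $1/(+\infty)=0$.

### 2.1 Tools from convexity

For $X\subset\mathbb R^n$, the convex cone generated by $X$ is $\operatorname{cone}X$, with $\operatorname{cone}\emptyset=\{0\}$. For nonempty convex $X$, we write $\sigma_X(u):=\sup_{x\in X}u'x$ and $X^-:=\{u\mid\sigma_X(u)\le0\}$. The tangent and normal cones at $x\in X$ are $T_X(x):=\operatorname{cl}\mathbb R_+(X-x)$ and $N_X(x):=(X-x)^-$. The symbol $\partial$ denotes the convex subdifferential, which is empty outside the domain, and $\operatorname{Limsup}$ is the Painlevé–Kuratowski outer limit.

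A compact convex set is the convex hull of its extreme points, and a polytope is a polyhedron. We also use two standard facts about a nonempty polyhedron $P=\{x\mid q_i'x\le\beta_i,\ i=1,\dots,k\}$; see [14, 15].

**(P1)** For $x\in P$, we have $\mathbb R_+(P-x)=\{h\mid q_i'h\le0\text{ for all }i\text{ active at }x\}$, and this cone coincides with $P-x$ near $0$. Moreover, $N_P(x)=\operatorname{cone}\{q_i\mid i\text{ active at }x\}$.

**(P2)** The value $\sigma_P(u)$ is finite if and only if $u\in\{h\mid q_i'h\le0\text{ for all }i\}^-$. In that case the supremum is attained.

Finally, every closed convex cone $K$ satisfies

$$\operatorname{dist}(h,K)=\max\{v'h\mid v\in K^-,\ \|v\|_*\le1\}.\tag{1}$$

Indeed, $v'h\le v'(h-z)\le\|h-z\|$ for all such $v$ and all $z\in K$. If $h\in K$, equality holds for $v=0$. Otherwise it is obtained by separating $K$ from the open ball with centre $h$ and radius $\operatorname{dist}(h,K)$.

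**Lemma 1.** *A nonempty compact convex set $X$ that is locally polyhedral is a polytope. Consequently, a closed convex locally polyhedral set coincides with a polyhedron near each of its points.*

**Proof.** For convex sets $X,P$ and $x\in X\cap P$, we have

$$\mathbb R_+((X\cap P)-x)=\mathbb R_+(X-x)\cap\mathbb R_+(P-x).$$

Hence intersection with a polyhedron preserves local polyhedrality. In particular, the second assertion follows from the first by intersecting with a cube centred at the given point.

We prove the first assertion by induction on $\dim X$, dimension $0$ being trivial. Suppose that $X$ has infinitely many extreme points. After a translation, there are extreme points $e_k\ne0$ with $e_k\to0\in X$ and $e_k/\|e_k\|\to w$. Since $\mathbb R_+X$ is closed, it contains $w$. So some positive multiple $y$ of $w$ satisfies $2y\in X$.

The hyperplane $H:=\{z\mid y'z=y'y\}$ contains $y$ and misses $0$, so $X\cap H$ is a polytope by induction. For large $k$, the ray through $e_k$ meets $H$ at a point $y_k=\tau_ke_k$ with $\tau_k>1$, and $y_k\to y$. Now

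$$y_k-y=\tau_k(e_k-y)+(\tau_k-1)(2y-y)\in\mathbb R_+(X-y)\cap(H-y)=\mathbb R_+((X\cap H)-y).$$

By (P1) applied to $X\cap H$, we get $y_k\in X$ for large $k$. Then $e_k$ lies strictly between the points $0$ and $y_k$ of $X$, a contradiction. ∎

### 2.2 Calmness

Let $\mathcal M$ be either $\mathcal F_{\bar a}$ or $\mathcal F$, with nominal parameter $\bar y$, and let $\bar x\in\bar F:=\mathcal F(\bar a,\bar b)$. A number $\kappa\ge0$ is a *calmness constant* if

$$\operatorname{dist}(x,\bar F)\le\kappa\|y-\bar y\|_\infty$$

for all $(y,x)$ near $(\bar y,\bar x)$ with $x\in\mathcal M(y)$. The *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$ is the infimum of these constants, and is $+\infty$ if there are none.

Suppose that, for each $x\in C$, there is a smallest perturbation of $\bar y$ that makes $x$ feasible, and that its size $r(x)$ tends to $0$ as $x\to\bar x$. It is then enough to test the inequality on these perturbations. Since $r(x)=0$ exactly when $x\in\bar F$, we obtain

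$$\operatorname{clm}\mathcal M(\bar y,\bar x)=\limsup_{x\to\bar x,\ x\in C\setminus\bar F}\frac{\operatorname{dist}(x,\bar F)}{r(x)}.\tag{2}$$

## 3 Calmness under a fixed abstract constraint

Put

$$m(x):=\max_{t\in I}(\bar a_t'x-\bar b_t),\qquad m_+(x):=\max\{m(x),0\}.$$

Let $f$ equal $m$ on $C$ and $+\infty$ elsewhere, so that $\bar F=\{f\le0\}$. This is the function $s_{\bar b}$ of [4]. If $\bar x\in C$ and $m(\bar x)<0$, then all points of $C$ near $\bar x$ lie in $\bar F$, and both moduli vanish.

We therefore assume throughout this section, as in [4], that

**(A)** $C$ is locally polyhedral, $\bar x\in C$ and $m(\bar x)=0$.

### 3.1 Perturbations of the right-hand side

Write

$$T:=T_C(\bar x),\qquad J:=\{t\in I\mid\bar a_t'\bar x=\bar b_t\},\qquad g(h):=\max_{t\in J}\bar a_t'h.$$

Thus $g$ is the directional derivative of $m$ at $\bar x$. The formulas of [4] involve the set of directions $D:=\{d\in T\mid g(d)>0\}$ and the sets

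$$E(d):=\operatorname{conv}\{\bar a_t\mid t\in J,\ \bar a_t'd=g(d)\}+\big(N_C(\bar x)\cap\{d\}^\perp\big),\qquad E:=\bigcup_{d\in D}E(d).$$

By Lemma 1, $C$ coincides near $\bar x$ with a polyhedron. Let $c_j$, $j\in U(\bar x)$, be the normals of its inequalities active at $\bar x$. By (P1), $T=\{h\mid c_j'h\le0,\ j\in U(\bar x)\}$, and the $c_j$ generate $N_C(\bar x)$. For $d\in T$ all the numbers $c_j'd$ are nonpositive, so

$$N_C(\bar x)\cap\{d\}^\perp=\operatorname{cone}\{c_j\mid j\in U(\bar x),\ c_j'd=0\}.\tag{3}$$

Hence the sets $E(d)$ form a finite family of polyhedra, and $E$ is closed.

Let $p$ be the sublinear function equal to $g$ on $T$ and $+\infty$ elsewhere. Near $\bar x$, the set $C$ coincides with $\bar x+T$, and only indices in $J$ attain the maximum defining $m$. So there is $\varepsilon>0$ with

$$f(\bar x+h)=p(h)\qquad\text{whenever }\|h\|<\varepsilon.\tag{4}$$

Finally, define the cone $K:=\{p\le0\}$ and the polyhedron

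$$Q:=\{p\le1\}=\{h\mid\bar a_t'h\le1,\ t\in J;\ \ c_j'h\le0,\ j\in U(\bar x)\}.$$

**Lemma 2.** *Assume (A). For $d\in T$ with $g(d)=1$ and $u\in\mathbb R^n$, the following are equivalent:*

$$\text{(a) }u\in E(d);\qquad\text{(b) }u\in\partial p(d);\qquad\text{(c) }u'd=\sigma_Q(u)=1.$$

*Moreover, $E=\{u\mid\sigma_Q(u)=1\}$.*

**Proof.** (a)⇒(b). By the definition of $E(d)$, we have $u'h\le p(h)$ for all $h$, with equality at $h=d$.

(b)⇒(c). The subgradient inequality, tested at $0$ and $2d$, gives $u'd=p(d)=1$. It then reads $u'h\le p(h)$ for all $h$. So $u'h\le1$ on $Q$, with equality at $d\in Q$.

(c)⇒(a). We have $u\in N_Q(d)$. By (P1) and (3),

$$u=\sum_{t\in J,\ \bar a_t'd=1}\lambda_t\bar a_t+w,\qquad\lambda_t\ge0,\quad w\in N_C(\bar x)\cap\{d\}^\perp.$$

Multiplying by $d$ gives $\sum\lambda_t=1$.

Since $E(\lambda d)=E(d)$ for $\lambda>0$, the implication (a)⇒(c) shows that $\sigma_Q=1$ on $E$. Conversely, if $\sigma_Q(u)=1$, then (P2) provides $d\in Q$ with $u'd=1$. Necessarily $g(d)=1$, since otherwise $\lambda d\in Q$ for some $\lambda>1$. Hence $u\in E(d)$. ∎

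The next theorem contains [4, Theorem 3 and Corollary 1].

**Theorem 1.** *Under (A), the following hold.*

*(i)*
$$\operatorname*{Limsup}_{x\to\bar x,\ f(x)>0}\partial f(x)=\bigcup_{d\in D}E(d)=\bigcup_{d\in D}\operatorname*{Limsup}_{\lambda\downarrow0}\partial f(\bar x+\lambda d).$$

*(ii)*
$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\sup_{h\in Q}\operatorname{dist}(h,K)=\Big(\min_{d\in D}\operatorname{dist}_*(0,E(d))\Big)^{-1}<+\infty.$$

**Proof.** (i) Let $\|h\|<\varepsilon$ and $f(\bar x+h)>0$. The subdifferential of a convex function is determined locally, so (4) gives $\partial f(\bar x+h)=\partial p(h)$. This set is empty if $h\notin T$. Otherwise $h\in D$, and it equals $E(h)$ by Lemma 2, because both sets are invariant under positive scaling of $h$. As $E$ is closed, it contains the first outer limit.

For $d\in D$ and small $\lambda>0$, we have $f(\bar x+\lambda d)>0$, and $\partial f(\bar x+\lambda d)$ is the fixed closed set $E(d)$. This gives the reverse inclusion and the second equality.

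(ii) A smallest RHS perturbation making $x\in C$ feasible adds $m_+(x)$ to every $\bar b_t$. So (2) applies with $r=m_+$.

The sets $\bar F-\bar x$ and $K$ contain $0$, and by (4) they agree in the open ball of radius $\varepsilon$. A point of either set nearest to $h$ has norm at most $2\|h\|$. Hence $\operatorname{dist}(\bar x+h,\bar F)=\operatorname{dist}(h,K)$ for $\|h\|<\varepsilon/2$. By (2), (4) and positive homogeneity,

$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\sup_{h\in D}\frac{\operatorname{dist}(h,K)}{g(h)}=\sup_{h\in Q}\operatorname{dist}(h,K).$$

The function $\sigma_Q$ is nonnegative and positively homogeneous, and by (P2) it is finite exactly on $K^-$. Inserting (1), interchanging the suprema and rescaling, we get

$$\sup_{h\in Q}\operatorname{dist}(h,K)=\sup_{v\in K^-,\ \|v\|_*\le1}\sigma_Q(v)=\sup_{\sigma_Q(u)=1}\frac1{\|u\|_*}=\frac1{\operatorname{dist}_*(0,E)}.$$

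The last equality is Lemma 2. The value is finite because $E=\{\sigma_Q=1\}$ is closed and does not contain $0$. When $D\neq\emptyset$, the minimum in the statement is attained because there are only finitely many sets $E(d)$. ∎

### 3.2 Explicit polyhedral constraints

Suppose that $C=\{x\mid c_j'x\le\beta_j,\ j\in U\}$ with $U$ finite, and let $U(\bar x)$ be the set of indices active at $\bar x$. Let $\mathcal I(\bar x)$ be the family of pairs $(I_1,U_1)$, with $I_1\subset J$ and $U_1\subset U(\bar x)$, for which some $d$ satisfies $g(d)>0$ and

$$\begin{aligned}\bar a_t'd&=g(d)\quad(t\in I_1),&\qquad\bar a_t'd&<g(d)\quad(t\in J\setminus I_1),\\ c_j'd&=0\quad(j\in U_1),&c_j'd&<0\quad(j\in U(\bar x)\setminus U_1).\end{aligned}$$

Put $E(I_1,U_1):=\operatorname{conv}\{\bar a_t\mid t\in I_1\}+\operatorname{cone}\{c_j\mid j\in U_1\}$. We recover [4, Theorem 4].

**Corollary 1.** *For this polyhedron $C$ and any $\bar x\in C$ with $m(\bar x)=0$,*

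$$\operatorname*{Limsup}_{x\to\bar x,\ f(x)>0}\partial f(x)=\bigcup_{(I_1,U_1)\in\mathcal I(\bar x)}E(I_1,U_1)$$

*and*

$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\Big(\min_{(I_1,U_1)\in\mathcal I(\bar x)}\operatorname{dist}_*(0,E(I_1,U_1))\Big)^{-1}.$$

**Proof.** The conditions on $d$ say precisely that $d\in D$, $I_1=\{t\in J\mid\bar a_t'd=g(d)\}$ and $U_1=\{j\in U(\bar x)\mid c_j'd=0\}$. By (3), the sets $E(I_1,U_1)$ are therefore exactly the sets $E(d)$ with $d\in D$. Now apply Theorem 1. ∎

The middle expression in Theorem 1(ii) can also be evaluated directly.

**Example 1.** We revisit [4, Examples 1 and 2], in the Euclidean plane with $\bar x=0$ and $\bar b=0$.

For the inequality $x_1\le b$ on $C=\{x\mid x_1+x_2\ge0\}$, we have $Q=(1,-1)'+K$ and $(1,-1)'\in K^-$. The modulus is therefore $\|(1,-1)'\|=\sqrt2$.

For the inequality $-x_1-x_2\le b$ on $C=-\mathbb R^2_+$, we have $K=\{0\}$, and $Q$ is the triangle with vertices $0$, $(-1,0)'$ and $(0,-1)'$. The modulus is $1$.

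### 3.3 Perturbations of both sides

It remains to prove [4, Theorem 5]. As in [4, 6], the extra factor comes from the distance to a half-space in the space of coefficients.

**Theorem 2.** *Under (A),*

$$\operatorname{clm}\mathcal F((\bar a,\bar b),\bar x)=(\|\bar x\|+1)\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\frac{\|\bar x\|+1}{\min_{d\in D}\operatorname{dist}_*(0,E(d))}.$$

**Proof.** Fix $x\in C$ and put $\rho:=m_+(x)/(\|x\|+1)$. If $x\in\mathcal F(a,b)$, then for every $t\in I$,

$$\bar a_t'x-\bar b_t\le(\bar a_t-a_t)'x+(b_t-\bar b_t)\le(\|x\|+1)\,\|(a,b)-(\bar a,\bar b)\|_\infty.$$

So every perturbation making $x$ feasible has size at least $\rho$. To attain this size, choose $w$ with $\|w\|_*=1$ and $w'x=\|x\|$, and take $a_t=\bar a_t-\rho w$ and $b_t=\bar b_t+\rho$.

Thus (2) holds for $\mathcal F$ with $r(x)=m_+(x)/(\|x\|+1)$, while it holds for $\mathcal F_{\bar a}$ with $r(x)=m_+(x)$. Since $\|x\|+1\to\|\bar x\|+1$, the first equality follows. The second is Theorem 1(ii). ∎

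## 4 Conclusions

For a locally polyhedral set $C$, the calmness formulas of [4] follow from the optimality conditions for linear programs over one polyhedron $Q$. The computation of the modulus is independent of the outer limit of subdifferentials, although both rest on Lemma 2. The proof also gives the RHS modulus a geometric meaning: it is the supremum of the distances from points of $Q$ to the recession cone $K$ of $Q$. The application to the central path in [4, Section 4] is a separate argument, which we have not revisited.

## References

[1] C. Argáez, M. J. Cánovas, J. Parra, Calmness of linear constraint systems under structured perturbations with an application to the path-following scheme, *Set-Valued Var. Anal.* 29 (2021), 839–860.

[2] D. Azé, J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM Control Optim. Calc. Var.* 10 (2004), 409–425.

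[3] J. V. Burke, P. Tseng, A unified analysis of Hoffman's bound via Fenchel duality, *SIAM J. Optim.* 6 (1996), 265–282.

[4] M. J. Cánovas, J. Hall, M. A. López, J. Parra, Calmness of partially perturbed linear systems with an application to the central path, *Optimization* 68 (2019), doi:10.1080/02331934.2018.1523403.

[5] M. J. Cánovas, R. Henrion, M. A. López, J. Parra, Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming, *J. Optim. Theory Appl.* 169 (2016), 925–952.

[6] M. J. Cánovas, M. A. López, J. Parra, F. J. Toledo, Calmness of the feasible set mapping for linear inequality systems, *Set-Valued Var. Anal.* 22 (2014), 375–389.

[7] A. Eberhard, V. Roshchina, T. Sang, Outer limits of subdifferentials for min-max type functions, arXiv:1701.02852.

[8] O. Güler, A. J. Hoffman, U. G. Rothblum, Approximations to solutions to systems of linear inequalities, *SIAM J. Matrix Anal. Appl.* 16 (1995), 688–696.

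[9] H. Hu, Characterizations of the strong basic constraint qualifications, *Math. Oper. Res.* 30 (2005), 956–965.

[10] V. Klee, Some characterizations of convex polyhedra, *Acta Math.* 102 (1959), 79–107.

[11] A. Y. Kruger, H. V. Ngai, M. Théra, Stability of error bounds for convex constraint systems in Banach spaces, *SIAM J. Optim.* 20 (2010), 3280–3296.

[12] M. H. Li, K. W. Meng, X. Q. Yang, On error bound moduli for locally Lipschitz and regular functions, *Math. Program.* 171 (2018), 463–487. Numbering as in arXiv:1608.03360.

[13] J. Peña, J. C. Vera, L. F. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, *Math. Program.* 187 (2021), 79–109.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
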